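# The nonlinear May–Wigner transition without eigenvalue densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Khoruzhenko considered $N\gg1$ linearly damped variables coupled by a smooth, homogeneous and isotropic Gaussian field. They found that the mean number of equilibria changes from one to an exponentially large value when the damping falls below a threshold. We give an elementary proof of this result, including the prefactor, the weakly non-gradient regime and the critical crossover for non-gradient fields. A Gaussian integration by parts expresses the derivative of the mean with respect to the damping through the second moment of a determinant. This gives an exact formula at finite $N$, whose asymptotics follow from a Chernoff bound, the law of large numbers and the central limit theorem. We also keep the $O(1/N)$ terms in the covariance of the Jacobian, which multiply the prefactor by an explicit constant.

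---

How much random matrix theory does it take to count the equilibria of a large random system? May [1] argued that a given equilibrium of such a system loses stability once the interactions are strong enough. Fyodorov and Khoruzhenko [2], extending earlier work on gradient flows [3], found a global counterpart of this instability. At the same threshold, the mean number of equilibria of their nonlinear model starts to grow exponentially with the dimension.

The Kac–Rice formula reduces the count to the mean modulus of a Gaussian determinant, and the modulus is the difficulty. In [2] it is converted, by the method of Edelman, Kostlan and Shub [4], into the density of real eigenvalues of the real elliptic ensemble. That density is taken from Forrester and Nagao [5], whose derivation uses the joint eigenvalue distribution, Pfaffians and skew-orthogonal polynomials. Its asymptotics are then needed in the bulk, at the edge, outside the spectrum and at weak asymmetry.

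Later sharp estimates of absolute determinants [6] also rest on the Pfaffian structure. Large deviations give the exponential growth rate of the number of equilibria [7], and there is a non-rigorous replica calculation [8].

The proof below uses no information about eigenvalues. We differentiate the mean number of equilibria with respect to the damping, and the modulus disappears. What remains is the mean *square* of a determinant, which is found by counting pairs of permutations. Apart from textbook probability and combinatorics, only the Kac–Rice formula is quoted.

The closest precedent we know is the work of Tribe and Zaboronski [9]. They treat real eigenvalues of the real Ginibre ensemble through signs of determinants and averages of characteristic polynomials, also without the joint eigenvalue distribution. Akemann, Phillips and Sommers [10] obtained the kernel of the elliptic ensemble from the mean product of two characteristic polynomials. Other borrowed ingredients are credited where they appear.

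## Model

Following [2], let $N\ge2$ and $\mu>0$, and consider

$$
\frac{d\mathbf x}{dt}=-\mu\mathbf x+\mathbf f(\mathbf x),\qquad 
f_i=-\frac{\partial V}{\partial x_i}+\frac1{\sqrt N}\sum_{j=1}^N\frac{\partial A_{ij}}{\partial x_j},\qquad \mathbf x\in\mathbb R^N. \tag{1}
$$

The matrix $A$ is antisymmetric. The fields $V$ and $A_{ij}$, $i<j$, are independent, centred and Gaussian, with smooth realisations and covariances

$$
\langle V(\mathbf x)V(\mathbf x')\rangle=v^2\Gamma_V(|\mathbf x-\mathbf x'|^2),\qquad
\langle A_{ij}(\mathbf x)A_{ij}(\mathbf x')\rangle=a^2\Gamma_A(|\mathbf x-\mathbf x'|^2).
$$

Angle brackets denote expectation, and we normalise by $\Gamma_V''(0)=\Gamma_A''(0)=1$. The parameters of the problem are

$$
\alpha=2\sqrt{v^2+a^2}>0,\qquad m=\frac{\mu}{\alpha\sqrt N},\qquad \tau=\frac{v^2}{v^2+a^2}.
$$

The field $\mathbf f$ is a gradient when $\tau=1$ and has zero divergence when $\tau=0$. We write $\mathcal N_{tot}$ for the number of equilibria of (1).

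## Results

Let $M$ be a centred Gaussian $N\times N$ matrix with

$$
\langle M_{ij}M_{kl}\rangle=\delta_{ik}\delta_{jl}+\tau(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}). \tag{2}
$$

This covariance acts as $1-\tau$ on antisymmetric matrices, as $1+\tau$ on traceless symmetric matrices, and as $1+(N+1)\tau$ on the identity. So $M$ exists for $-1/(N+1)\le\tau\le1$, and it has a density when both inequalities are strict. Define

$$
\mathcal G_N(m,\tau)=\Big\langle\Big|\det\Big(I+\frac{M}{m\sqrt N}\Big)\Big|\Big\rangle .
$$

The Kac–Rice formula gives

$$
\langle\mathcal N_{tot}\rangle=\mathcal G_N\Big(\frac{m}{\sqrt{1+\epsilon_N}},\ \frac{\tau-\epsilon_N}{1+\epsilon_N}\Big),\qquad \epsilon_N=\frac{1-\tau}{N}. \tag{3}
$$

In [2] the term $\epsilon_N$ is dropped, so the quantity evaluated there is $\mathcal G_N(m,\tau)$. We treat both quantities. Let $\Phi$ be the standard normal distribution function, and put

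$$
\Sigma(m)=\frac{m^2-1}{2}-\ln m,\qquad 
\gamma_\tau=\sqrt{\frac{2(1+\tau)}{1-\tau}},\qquad 
\sigma_\tau=\sqrt{\frac{1+3\tau}{1+\tau}} .
$$

**Theorem.** *Let $N\to\infty$, with all parameters fixed except where a dependence on $N$ is shown.*

*(a) If $m>1$ and $0\le\tau\le1$, then $\mathcal G_N(m,\tau)\to1$.*

*(b) If $0<m<1$ and $0\le\tau<1$, then $\mathcal G_N(m,\tau)\sim\gamma_\tau e^{N\Sigma(m)}$.*

*(c) If $0<m<1$ and $\tau=1-u^2/N$ with $u\ge0$, then*

$$
\mathcal G_N(m,\tau)\sim 4\sqrt{\frac N\pi}\;e^{N\Sigma(m)}\int_0^{\sqrt{1-m^2}}e^{-u^2p^2}\,dp .
$$

*(d) If $m=1+\kappa/\sqrt N$ with $\kappa\in\mathbb R$, and $0\le\tau<1$, then*

$$
\mathcal G_N(m,\tau)\to\Psi(\kappa):=\Phi\Big(\frac{2\kappa}{\sigma_\tau\gamma_\tau}\Big)+\gamma_\tau e^{\kappa^2}\Phi\Big(-\frac{2\kappa}{\sigma_\tau}\Big).
$$

*Statements (a), (c) and (d) also hold for $\langle\mathcal N_{tot}\rangle$. So does (b), with $\gamma_\tau$ replaced by $\gamma_\tau e^{(1-\tau)(1-m^2)/2}$.*

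Statements (a)–(d) are the results of [2]. The crossover profile is written there as an integral, which we show in the Supporting Information to equal $\Psi$. The extra constant in (b) arises because (3) shifts $m$ by $O(1/N)$ inside an exponent of order $N$. The $O(1/N)$ terms of the covariance are also remarked on in [8].

All four statements come from one identity. Write $[z^N]$ for the coefficient of $z^N$, set $b=\tau/(1+2\tau)$, and define

$$
W(z)=\frac{z\,[\,1+2\tau-\tau(2+\tau)z\,]}{(1-z)^2(1-\tau z)^{3/2}},\qquad
P_s(z)=\sqrt{\frac{1-b}{1-bz}}\ \exp\Big(Ns^2\,\frac{(1-b)(z-1)}{1-bz}\Big).
$$

**Exact formula.** *For $N\ge2$, $m>0$ and $-1/(N+1)\le\tau\le1$,*

$$
\mathcal G_N(m,\tau)=1+c_N\int_m^\infty e^{N\Sigma(s)}H_N(s,\tau)\,\frac{ds}{s},\qquad 
H_N(s,\tau)=\frac{[z^N]\,W(z)P_s(z)}{\sqrt{1+\tau}}, \tag{4}
$$

*where $c_N=\dfrac{2\,(N-1)!}{\Gamma(N/2)}\Big(\dfrac e{2N}\Big)^{N/2}$.*

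By Stirling's formula, $c_N\to\sqrt2$.

The mechanism of the transition is easiest to see at $\tau=0$. There $H_N(s,0)=\langle(N-K)_+\rangle$, where $K$ is a Poisson variable with mean $Ns^2$. For $s>1$ the event $K<N$ is a large deviation, and the integrand in (4) is negligible. For $s<1$ the law of large numbers gives $H_N\approx N(1-s^2)$, so the integrand is close to $-\frac d{ds}e^{N\Sigma(s)}$. Near $s=1$ the central limit theorem applies. The proof for general $\tau$ follows the same three steps.

## Discussion

Formula (4) replaces the Householder Jacobian, the Forrester–Nagao density and the Hermite polynomial asymptotics used in [2]. It makes no distinction between even and odd $N$, and it yields (b) and (c) by a single calculation.

The cancellation behind (4) is that the heat operator of the covariance (2) annihilates the determinant. The derivative of $\mathcal G_N$ is therefore carried by singular matrices alone, just as Tanaka's formula expresses the mean modulus of a martingale through its local time at zero. This fits the dynamical picture, in which equilibria appear and disappear where the linearisation is singular.

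The derivative turns out to have a fixed sign, so $\langle\mathcal N_{tot}\rangle$ is non-increasing in $\mu$ for every $N\ge2$. The proof also shows that the convergence in (a) is exponentially fast.

The argument depends on Gaussianity and rotational invariance, and it concerns only the mean of the total count. For counts by instability index see [7]. A recent replica calculation [11] predicts that for $m<1$ and $\tau>0$ the typical number of equilibria is exponentially smaller than the mean.

## Materials and Methods

**Kac–Rice formula.** This step is the same as in [2]. We use the following result [12, Theorem 6.2 and Proposition 6.5]. Let $\mathbf Z:\mathbb R^N\to\mathbb R^N$ be a Gaussian field with $C^2$ realisations, such that each $\mathbf Z(\mathbf x)$ has a density $p_{\mathbf x}$. Then the mean number of zeros of $\mathbf Z$ is

$$
\int_{\mathbb R^N} p_{\mathbf x}(0)\,\big\langle\,|\det \mathbf Z'(\mathbf x)|\ \big|\ \mathbf Z(\mathbf x)=0\,\big\rangle\,d\mathbf x .
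$$

Take $\mathbf Z=-\mu\mathbf x+\mathbf f$. The covariance of $\mathbf f(\mathbf x)$ is $-2[v^2\Gamma_V'(0)+a^2(1-1/N)\Gamma_A'(0)]\,I$. It is non-degenerate, because a field with $\Gamma'(0)=0$ is constant and cannot have $\Gamma''(0)=1$.

The vector $\mathbf f(\mathbf x)$ is independent of $J=\mathbf f'(\mathbf x)$, since their covariances are third derivatives of even functions at the origin. Neither law depends on $\mathbf x$. As $p_{\mathbf x}(0)$ is the density of $\mathbf f(0)$ at $\mu\mathbf x$, it integrates to $\mu^{-N}$. Hence $\langle\mathcal N_{tot}\rangle=\langle|\det(I-J/\mu)|\rangle$.

The fourth derivatives of $\Gamma_V(|\mathbf x|^2)$ and $\Gamma_A(|\mathbf x|^2)$ at the origin are $4T_{ijkl}$, where $T_{ijkl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}$. Therefore

$$
\begin{aligned}
\langle J_{ij}J_{kl}\rangle&=4v^2T_{ijkl}+\frac{4a^2}{N}\big[(N+2)\delta_{ik}\delta_{jl}-T_{ijkl}\big]\\
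&=\alpha^2\big[(1+\epsilon_N)\delta_{ik}\delta_{jl}+(\tau-\epsilon_N)(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})\big].
\end{aligned}
$$

This proves (3).

**Removing the modulus.** Assume for now that $-1/(N+1)<\tau<1$. Put

$$
\lambda=m\sqrt N,\qquad Y=\lambda I+M,\qquad D=\det Y,\qquad \partial_{ij}=\partial/\partial Y_{ij},\qquad D_{ij}=\partial_{ij}D .
$$

The function $|\det(I+M/\lambda)|$ is locally Lipschitz in $\lambda$ with an integrable constant, and $D\neq0$ almost surely. So we may differentiate under the expectation:

$$
-m\,\partial_m\mathcal G_N=\lambda^{-N}\Big\langle \operatorname{sgn}(D)\sum_{i,j}M_{ij}D_{ij}\Big\rangle .
$$

Approximate $\operatorname{sgn}(D)$ by $\max(-1,\min(1,D/\varepsilon))$ and use Gaussian integration by parts, $\langle M_{ij}\,h(Y)\rangle=\sum_{k,l}\langle M_{ij}M_{kl}\rangle\langle\partial_{kl}h(Y)\rangle$. The terms in which the derivative falls on $D_{ij}$ carry the factor

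$$
\sum_{i,j}\big[\partial_{ij}^2+\tau(\partial_{ij}\partial_{ji}+\partial_{ii}\partial_{jj})\big]D=0 .
$$

This vanishes because $D$ is affine in each entry and changes sign when two columns are exchanged. The remaining terms give

$$
-m\,\partial_m\mathcal G_N=\lambda^{-N}\lim_{\varepsilon\to0}\frac1\varepsilon\big\langle Q\,\mathbf 1_{|D|<\varepsilon}\big\rangle,\qquad 
Q=\sum_{i,j}\big(D_{ij}^2+\tau D_{ij}D_{ji}+\tau D_{ii}D_{jj}\big). \tag{5}
$$

Here $Q\ge0$, since it is the covariance form (2) evaluated on $(D_{ij})$.

To find the limit we move the null vector of $Y$ to a coordinate axis. The idea goes back to [4] (see also [13]), but here it needs no Jacobian. Computing the volume of the ellipsoid $\{\mathbf x:|Y\mathbf x|\le1\}$ in polar coordinates gives the classical identity (see, e.g., [14])

$$
1=\frac{1}{|S^{N-1}|}\int_{S^{N-1}}\frac{|D|}{|Y\boldsymbol\omega|^{N}}\,d\boldsymbol\omega .
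$$

Insert this into the expectation in (5). The law of $Y$ and the functions $D$ and $Q$ are invariant under $Y\mapsto OYO^T$ for orthogonal $O$. So every $\boldsymbol\omega$ contributes equally, and

$$
\big\langle Q\,\mathbf 1_{|D|<\varepsilon}\big\rangle=\big\langle Q\,\mathbf 1_{|D|<\varepsilon}\,|D|\,|\mathbf y|^{-N}\big\rangle ,
$$

where $\mathbf y$ is the first column of $Y=(\mathbf y,Y')$.

Now $D=\mathbf d\cdot\mathbf y$, where $\mathbf d$ depends only on $Y'$ and is almost surely non-zero. Use polar coordinates $\mathbf y=\varepsilon\rho\,\boldsymbol\omega/|\mathbf d\cdot\boldsymbol\omega|$. Then $|D|=\varepsilon\rho$ and $|D||\mathbf y|^{-N}d\mathbf y=\varepsilon\,d\rho\,d\boldsymbol\omega$. If $p$ is the density of $Y$, this gives

$$
\frac1\varepsilon\big\langle Q\,\mathbf 1_{|D|<\varepsilon}\big\rangle=\int dY'\int_{S^{N-1}}d\boldsymbol\omega\int_0^1d\rho\ (pQ)\Big(\frac{\varepsilon\rho\,\boldsymbol\omega}{|\mathbf d\cdot\boldsymbol\omega|},\,Y'\Big).
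$$

The integrand is at most $Ce^{-c\|Y'\|^2}$, with $C,c>0$ independent of $\varepsilon$. By dominated convergence,

$$
-m\,\partial_m\mathcal G_N=\lambda^{-N}\,|S^{N-1}|\ p_{\mathbf y}(0)\ \langle Q\mid \mathbf y=0\rangle, \tag{6}
$$

where $p_{\mathbf y}$ is the density of $\mathbf y$. The modulus has gone, since $Q$ is a polynomial.

**Proof of the exact formula.** When $\mathbf y=0$, write $Y=\begin{pmatrix}0&\mathbf h^T\\0&B\end{pmatrix}$. Only the cofactors of the first column can be non-zero, and they form the vector $(\det B,\,-\mathbf h^T\operatorname{adj}B)$. Hence

$$
Q=(1+2\tau)(\det B)^2+|\mathbf h^T\operatorname{adj}B|^2 .
$$

By (2), the entries of $\mathbf y$ are independent. The first has mean $\lambda$ and variance $1+2\tau=1/(1-2b)$, and the others are standard normal. Their only non-zero covariances with the rest of $Y$ are $\operatorname{Cov}(Y_{i1},Y_{1i})=\operatorname{Cov}(Y_{11},Y_{ii})=\tau$ for $i>1$.

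So, given $\mathbf y=0$, the vector $\mathbf h$ has law $N(0,(1-\tau^2)I)$ and is independent of $B$. The matrix $B$ is Gaussian, with

$$
\langle B\rangle=\eta I,\qquad \operatorname{Cov}(B_{ij},B_{kl})=q\,\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}+r\,\delta_{ij}\delta_{kl}, \tag{7}
$$

where $\eta=(1-b)\lambda$, $q=1$ and $r=\tau(1-b)$. Note that $2r-\tau=b$.

For any Gaussian $n\times n$ matrix of the form (7), the count of permutations in the Supporting Information gives

$$
\langle(\det B)^2\rangle=n!\,[z^n]F(z),\qquad 
F(z)=\frac{\exp\big(\eta^2z/(1-bz)\big)}{(1-qz)(1-\tau z)^{3/2}(1-bz)^{1/2}},\qquad b=2r-\tau . \tag{8}
$$

Adding independent $N(0,\delta)$ variables to the entries of $B$ raises $q$ by $\delta$. It raises $\langle(\det B)^2\rangle$ by $\delta\langle\|\operatorname{adj}B\|^2\rangle+O(\delta^2)$, where $\|\cdot\|$ is the Frobenius norm. Therefore

$$
\langle\|\operatorname{adj}B\|^2\rangle=n!\,[z^n]\,\partial_qF=n!\,[z^n]\,\frac{zF(z)}{1-qz}.
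$$

With $n=N-1$ and $q=1$ we get

$$
\frac{\langle Q\mid\mathbf y=0\rangle}{(N-1)!}=[z^{N-1}]\Big(1+2\tau+\frac{(1-\tau^2)z}{1-z}\Big)F(z)
=[z^N]\,W(z)\,\frac{\exp\big(\eta^2z/(1-bz)\big)}{\sqrt{1-bz}} .
$$

Since

$$
\frac{(1-b)^2z}{1-bz}=(1-b)+\frac{(1-b)(z-1)}{1-bz}, \tag{9}
$$

the factor multiplying $W$ equals $(1-b)^{-1/2}e^{(1-b)\lambda^2}P_m(z)$. Also

$$
p_{\mathbf y}(0)=\frac{e^{-(1-2b)\lambda^2/2}}{(2\pi)^{N/2}\sqrt{1+2\tau}},\qquad (1+2\tau)(1-b)=1+\tau,\qquad |S^{N-1}|=\frac{2\pi^{N/2}}{\Gamma(N/2)} .
$$

Substituting into (6) yields

$$
-m\,\partial_m\mathcal G_N=\frac{2\,(N-1)!}{2^{N/2}\,\Gamma(N/2)}\,\lambda^{-N}e^{\lambda^2/2}H_N(m,\tau)=c_N\,e^{N\Sigma(m)}H_N(m,\tau).
$$

Divide by $m$ and integrate over a finite interval $[m,m']$. Both sides of the result are continuous in $\tau$, so it also holds at $\tau=1$ and $\tau=-1/(N+1)$. Finally, $\mathcal G_N(m',\tau)\to1$ as $m'\to\infty$ by dominated convergence. This proves (4).

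**Probabilistic form.** Let $0\le\tau\le1$, so that $0\le b\le1/3$. By (9), $P_s$ has non-negative coefficients, and $P_s(1)=1$. So $P_s(z)=\langle z^K\rangle$ for a random integer $K\ge0$. For small complex $\theta$, uniformly in $\tau$,

$$
\ln P_s(e^\theta)=Ns^2\big(\theta+\tfrac12\sigma_\tau^2\theta^2+O(\theta^3)\big)+O(\theta). \tag{10}
$$

The last term is analytic and does not depend on $N$ or $s$. Hence $K$ has mean $Ns^2+O(1)$ and variance $Ns^2\sigma_\tau^2+O(1)$.

Next, let

$$
U(z)=\frac1{(1-z)\sqrt{1-\tau z}}=\sum_{k\ge0}U_kz^k,\qquad U_k=\sum_{j=0}^k\binom{2j}{j}\Big(\frac\tau4\Big)^j .
$$

Differentiation shows that $W=z\,[(1+\tau z)U'+\tfrac32\tau U]$. So the coefficients of $W$ are $w_k=kU_k+\tau(k+\tfrac12)U_{k-1}$ for $k\ge1$. Setting $w_k=0$ for $k\le0$, we have

$$
H_N(s,\tau)=\frac{\langle w_{N-K}\rangle}{\sqrt{1+\tau}} .
$$

The summands of $U_k$ are non-increasing in $j$, and $\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$. Consequently, uniformly in $\tau\in[0,1]$,

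$$
1\le\frac{U_l}{U_k}\le\frac{l+1}{k+1}\quad(l\ge k\ge0),\qquad 0\le w_k\le3kU_k,\qquad w_k\sim(1+\tau)kU_k\quad(k\to\infty). \tag{11}
$$

**Asymptotics.** Let $(m_N,\tau_N)$ stand either for $(m,\tau)$ or for the pair of arguments in (3). For large $N$ we have $\tau_N\in[0,1]$, except for (3) with $\tau=0$, which is treated last. The quantities $H_N$, $K$, $U_k$ and $w_k$ are evaluated at $\tau_N$.

*Proof of (a).* For $s>1$, Bernoulli's inequality gives $k_+\le s^k/(s-1)$ for every integer $k$. By (11),

$$
H_N\le\frac{3U_N}{s-1}\,s^NP_s(1/s).
$$

The square root in $P_s(1/s)$ is at most one. Moreover, for $0\le\tau\le1$,

$$
\frac{s^2-1}2-\frac{(1-b)s^2(s-1)}{s-b}=-\frac{(s-1)^2(s-\tau)}{2\,[(1+2\tau)s-\tau]} ,
$$

and the last denominator is at most $6s$. Therefore

$$
0\le e^{N\Sigma(s)}H_N\le\frac{3U_N}{s-1}\exp\Big[-\frac N6(s-1)^2\Big(1-\frac{\tau_N}s\Big)\Big],\qquad s>1. \tag{12}
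$$

Since $U_N\le N+1$, the integral in (4) is exponentially small when $m_N\to m>1$, uniformly in $\tau_N\in[0,1]$.

*Proof of (b) and (c).* Let $\tau_*=\lim\tau_N$ and $k_N=\lfloor N(1-m^2)\rfloor$. Fix $s_1>1$ with $\Sigma(s_1)<\Sigma(m)$. Substituting $s=m_N+t/N$ in (4) gives

$$
\frac{\mathcal G_N(m_N,\tau_N)-\mathcal G_N(s_1,\tau_N)}{U_{k_N}\,e^{N\Sigma(m_N)}}
=\frac{c_N}{\sqrt{1+\tau_N}}\int_0^{N(s_1-m_N)}e^{N[\Sigma(s)-\Sigma(m_N)]}\Big\langle\frac{w_{N-K}}{NU_{k_N}}\Big\rangle\frac{dt}s .
$$

The convex function $\Sigma$ lies below its chord on $[m_N,s_1]$. So for large $N$ the exponential is at most $e^{-ct}$, with a fixed $c>0$. For fixed $t$ it tends to $e^{-t(1-m^2)/m}$.

By (11), the variable $w_{N-K}/(NU_{k_N})$ is bounded by a constant. For fixed $t$, Chebyshev's inequality gives $(N-K)/k_N\to1$ in probability. By (11) again, the variable therefore tends in probability to $(1+\tau_*)(1-m^2)$.

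Dominated convergence shows that the right-hand side tends to $\sqrt{2(1+\tau_*)}$. As $\mathcal G_N(s_1,\tau_N)\to1$ by (12),

$$
\mathcal G_N(m_N,\tau_N)\sim\sqrt{2(1+\tau_*)}\ U_{k_N}\,e^{N\Sigma(m_N)} .
$$

In case (b), $U_{k_N}\to(1-\tau)^{-1/2}$. In case (c), $\tau_*=1$ and $N(1-\tau_N)\to u^2$, so

$$
U_{k_N}\sim\sum_{j=1}^{k_N}\frac{e^{-u^2j/N}}{\sqrt{\pi j}}\sim2\sqrt{\frac N\pi}\int_0^{\sqrt{1-m^2}}e^{-u^2p^2}\,dp .
$$

For the arguments in (3), Taylor expansion gives $N[\Sigma(m_N)-\Sigma(m)]\to(1-\tau_*)(1-m^2)/2$. This produces the extra constant in (b), and it vanishes in (c).

*Proof of (d).* Write $\sigma=\sigma_\tau$ and $\gamma=\gamma_\tau$. Substitute $s=1+t/\sqrt N$ in (4), so that the lower limit of integration tends to $\kappa$. For fixed $t$ we have $N\Sigma(s)\to t^2$. By (10) with imaginary $\theta$, the variable $(N-K)/\sqrt N$ converges in law to $\sigma g-2t$, where $g$ is standard normal. Its second moment is bounded, locally uniformly in $t$.

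By (11), the ratio $w_k/k$ is bounded and tends to $(1+\tau)/\sqrt{1-\tau}$ as $k,N\to\infty$. Hence

$$
c_NH_N/\sqrt N\to\gamma\,\langle(\sigma g-2t)_+\rangle ,
$$

boundedly on compact sets of $t$. For $t\ge1$, (12) bounds the integrand by $Ce^{-ct^2}$, because $U_N$ is bounded and $\tau_N$ stays away from $1$. Thus

$$
\mathcal G_N(m_N,\tau_N)\to1+\gamma\int_\kappa^\infty e^{t^2}\Big[\sigma\,\Phi'\Big(\frac{2t}\sigma\Big)-2t\,\Phi\Big(-\frac{2t}\sigma\Big)\Big]dt .
$$

The relation $\sigma^2+2/\gamma^2=2$ gives $\Phi'(2t/(\sigma\gamma))=e^{t^2}\Phi'(2t/\sigma)$. It follows that $\gamma$ times the integrand is $-\Psi'(t)$. Also $\Psi(+\infty)=1$, because $\sigma^2<2$. So the limit is $\Psi(\kappa)$.

**The divergence-free field.** It remains to treat (3) with $\tau=0$, where $\tau_N=-1/(N+1)$ and $b=-1/(N-1)$. The function $WP_s/\sqrt{1+\tau}$ at $\tau=\tau_N$ equals its value at $\tau=0$ multiplied by

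$$
R(z)=\frac{1+2\tau_N-\tau_N(2+\tau_N)z}{(1+2\tau_N)^{1/2}(1-\tau_Nz)^{3/2}(1-bz)^{1/2}}\ \exp\frac{Nb\,s^2(z-1)^2}{1-bz}.
$$

For $N\ge4$, $R$ is analytic on $|z|\le2$ and bounded there by $Ce^{Cs^2}$, with $C$ an absolute constant. So its coefficients satisfy $|R_j|\le Ce^{Cs^2}2^{-j}$. Also $R(1)=\sqrt{(1+\tau_N)/(1-\tau_N)}\to1$.

With $K$ Poisson of mean $Ns^2$, we have $H_N(s,\tau_N)=\sum_jR_j\langle(N-j-K)_+\rangle$. Since $|(N-j-K)_+-(N-K)_+|\le j\,\mathbf 1_{K<N}$,

$$
|H_N(s,\tau_N)-R(1)H_N(s,0)|\le2Ce^{Cs^2}\min\{1,H_N(s,0)\}.
$$

In the arguments above at $\tau=0$, the function $H_N$ is divided by $N$ or $\sqrt N$ before limits are taken, so the pointwise limits do not change. The majorants gain a factor $O(e^{Cs^2})$. This factor is bounded on compact sets and, for large $N$, is absorbed by $e^{-N(s-1)^2/6}$ in (12). The proofs of (a), (b) and (d) therefore apply, and the theorem is proved. ∎

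## Supporting Information

### The mean square of the determinant

Second moments of this kind are known [10, 15]. We prove (8) by the graph decomposition used for symmetric matrices in [16]. The alternating chains below are those of Foata's proof of Mehler's formula [17].

By Wick's formula, both sides of (8) are polynomials in $\eta,q,\tau,r$. We may therefore assume $|\tau|<q$ and $r>0$. Then $B=\xi I+X$, where $\xi\sim N(\eta,r)$ is independent of $X$, and $X$ has the form (7) with $\eta=r=0$. The diagonal entries of $X$ and the pairs $(X_{ij},X_{ji})$, $i<j$, are independent.

Fix $\xi$ and expand $(\det B)^2$ as a sum over pairs of permutations $(\pi,\pi')$. To each pair attach the multigraph on $\{1,\dots,n\}$ with edges $\{i,\pi(i)\}$ and $\{i,\pi'(i)\}$. The mean of the corresponding term, including its sign, is a product of weights of the connected components. It vanishes unless any two distinct vertices are joined by an even number of edges.

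Hence a cycle of length at least three in one permutation must occur in the other, possibly reversed. Every other component consists of fixed points and transpositions, taken alternately from $\pi$ and $\pi'$. The complete list is:

| Component | Size $\ell$ | Number on $\ell$ labelled vertices | Weight |
|---|---|---|---|
| common fixed point | $1$ | $1$ | $\xi^2+q+\tau$ |
| common transposition | $2$ | $1$ | $q^2+2\tau^2$ |
| common cycle, same direction | $\ge3$ | $(\ell-1)!$ | $q^\ell$ |
| common cycle, opposite directions | $\ge3$ | $(\ell-1)!$ | $\tau^\ell$ |
| closed chain of transpositions | even, $\ge4$ | $(\ell-1)!$ | $\tau^\ell$ |
| open chain with a fixed point at each end | $\ge2$ | $\ell!$ | $\xi^2(-\tau)^{\ell-1}$ |

Summing number times weight times $z^\ell/\ell!$ gives

$$
\frac{\xi^2z}{1+\tau z}-\ln(1-qz)-\ln(1-\tau z)-\frac12\ln(1-\tau^2z^2).
$$

The exponential generating function of all pairs is the exponential of that of the connected ones, so

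$$
\sum_{n\ge0}\frac{z^n}{n!}\big\langle(\det B)^2\mid\xi\big\rangle=\frac{e^{\theta\xi^2}}{(1-qz)(1-\tau z)^{3/2}(1+\tau z)^{1/2}},\qquad \theta=\frac z{1+\tau z}.
$$

For small $z$ we have $\langle e^{\theta\xi^2}\rangle=(1-2r\theta)^{-1/2}e^{\theta\eta^2/(1-2r\theta)}$, and $1-2r\theta=(1-bz)/(1+\tau z)$. Averaging over $\xi$ gives (8). ∎

### The two forms of the crossover profile

In terms of $\Phi$, the profile given in [2] reads

$$
\gamma_\tau e^{\kappa^2}\Big\langle\Phi(-2\zeta)+\frac1{\sqrt2}\,e^{-\zeta^2}\Phi(\sqrt2\,\zeta)\Big\rangle,\qquad 
\zeta\sim N\Big(\frac{\kappa\gamma_\tau}{\sqrt2},\ \frac\tau{1-\tau}\Big).
$$

Any Gaussian variable $Z$ satisfies $\langle\Phi(Z)\rangle=\Phi\big(\langle Z\rangle/\sqrt{1+\operatorname{Var}Z}\big)$. So the first term equals $\gamma_\tau e^{\kappa^2}\Phi(-2\kappa/\sigma_\tau)$.

In the second term, the weight $\gamma_\tau e^{\kappa^2-\zeta^2}/\sqrt2$ has mean one and changes the law of $\zeta$ to $N\big(\sqrt2\kappa/\gamma_\tau,\ \tau/(1+\tau)\big)$. That term therefore equals $\Phi\big(2\kappa/(\sigma_\tau\gamma_\tau)\big)$, and the sum is $\Psi(\kappa)$.
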